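# Bootstrap SGD of Type 3: A Sharp Smoothness Threshold for Median Curves

Claude

*Autonomous unpublished manuscript*

> Bootstrap SGD of Type 3 predicts with the pointwise median of functions from a ball of a reproducing kernel Hilbert space. Unlike an average, this median can leave the space. We determine which Hölder classes it can reach for the Gaussian kernel on the unit ball of $\mathbb R^d$. Let $s_d=\min\{(d+1)/2,\,2\}$. Every function of smoothness $s>s_d$ is a uniform limit of medians from a ball of fixed radius, and this fails for every $s<s_d$. Below the threshold, the worst-case approximation error at radius $R$ is $R^{-s/(s_d-s)+o(1)}$. For averages it decays more slowly than any power of $R$.

## 1 Introduction

Bootstrap SGD runs stochastic gradient descent (SGD) on $B$ resamples of the data and aggregates the resulting models. Christmann and Lei [5] distinguish three types. Type 1 averages the parameters, Type 2 averages the predictions, and Type 3 takes the pointwise median of the predictions, as in Bühlmann's robust bagging [3]. They prove stability bounds for the first two types. Yang, Lei and Christmann [14] add excess risk bounds for the averaged model.

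For Type 3, it is observed in [5] that the median curve may lie outside the hypothesis space. The authors suggest that this could help when a Gaussian kernel is used for a rough regression function. This raises a question: *which functions can the median curve approximate while the norms of the replicates stay bounded?*

A median of uniformly Lipschitz functions is Lipschitz. On the other hand, a function with a Lipschitz gradient is an envelope of paraboloids [4], and finite envelopes are medians. To our knowledge, the range between these two facts has not been studied. Work on median aggregation has addressed the fitting of a sample under a weak learning condition [9], sample complexity [8], and capacity bounds that grow with $B$ [1].

We show that the answer is governed by
$$s_1=1,\qquad s_2=\tfrac32,\qquad s_d=2\quad(d\ge3).$$
Our contributions are the following.

- Every function of Hölder smoothness $s>s_d$ is a uniform limit of median curves, with replicate norms bounded by a constant times its Hölder norm. In the plane this goes half a derivative beyond the envelope construction.
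- The threshold is sharp in every dimension. In particular, for $d\ge2$ there are continuously differentiable functions that are not limits of medians from any ball, however many replicates are used.
- Below the threshold we find the exact exponent of the approximation error as a function of the radius.

Section 2 gives the background. Section 3 states the main results, and Section 4 gives two examples. A discussion follows in Section 5, and Section 6 contains the proofs.

## 2 Background

### 2.1 Bootstrap SGD with the Gaussian Kernel

Let $K(x,x')=\exp(-|x-x'|^2/(2\sigma^2))$ on $\mathbb R^d$. Let $H$ be its reproducing kernel Hilbert space and $H_R=\{h:\|h\|_H\le R\}$. Consider a loss $\ell(a,y)$ whose derivative in $a$ satisfies $|\ell'|\le G$. The $b$-th run of bootstrap SGD starts from $h_1^{(b)}=0$ and updates
$$h^{(b)}_{t+1}=h^{(b)}_t-\eta_t\,\ell'\big(h^{(b)}_t(x),y\big)K(x,\cdot),$$
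where $(x,y)$ is drawn uniformly from the $b$-th bootstrap sample. Since $\|K(x,\cdot)\|_H=1$, every replicate $h^{(b)}_{T+1}$ lies in $H_R$ with
$$R=G\sum_{t=1}^T\eta_t.$$
Types 1 and 2 coincide here, and their output also lies in $H_R$. The radius is the natural budget of the algorithm: the first generalization bound in [5] reads $2GR/n$ for $n$ observations.

### 2.2 Median Curves

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$. For $s=k+\alpha$ with an integer $k\ge0$ and $0<\alpha\le1$, we write $C^s$ for the Hölder space $C^{k,\alpha}$. Thus $C^1$ consists of the Lipschitz functions, and $C^2$ of the functions with a Lipschitz gradient.

**Definition 1 (Median curves).** The class $\mathcal M_R$ consists of the functions
$$x\mapsto\operatorname{median}\{h_1(x),\dots,h_B(x)\},\qquad x\in\mathcal X,$$
where $B$ is odd and $h_1,\dots,h_B\in H_R$. With distances taken in the supremum norm on $\mathcal X$, put
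$$\mathcal E_s(R)=\sup\big\{\operatorname{dist}(f,\mathcal M_R):\ \|f\|_{C^s(\mathcal X)}\le1\big\}.$$

The output of Type 3 with odd $B$ belongs to $\mathcal M_R$ for every data set. More generally, an *order statistic* of $h_1,\dots,h_B$ is their pointwise $k$-th largest value for a fixed $k$.

Our main theorems use only two properties of the kernel; see [12, Sections 4.3 and 4.4].

- **(K1)** $H_1$ is bounded in $C^k(\mathcal X)$ for every $k$.
- **(K2)** $qK(0,\cdot)\in H$ for every polynomial $q$ of degree at most two.

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on fixed quantities such as $d$, $\sigma$ and the smoothness exponents.

## 3 Approximation by Median Curves

### 3.1 Above the Threshold

**Theorem 1 (Approximation at a fixed radius).** *Let $s\ge s_d$ if $d\ne2$, and let $s>3/2$ if $d=2$. There is $C=C(d,s,\sigma)$ such that every $f\in C^s(\mathcal X)$ satisfies*
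$$\operatorname{dist}(f,\mathcal M_R)=0\qquad\text{for }R=C\|f\|_{C^s}.$$
*If $s=2$, or if $d=s=1$, then for every odd $B$ the median of $B$ suitable members of $H_R$ has error at most $C\|f\|_{C^s}B^{-s/d}$.*

**Remark 1.** The case $d=1$ is elementary, and the case $s=2$ is a variant of the classical envelope representation [4]. The main content is the case $d=2$, $3/2<s<2$. Here $f$ need not be semiconvex or semiconcave, so envelopes of functions with bounded second derivatives do not suffice.

### 3.2 Below the Threshold

**Theorem 2 (Sharpness and rate).** *Let $0<s<s_d$.*

*(a) As $R\to\infty$,*
$$\mathcal E_s(R)=R^{-\frac{s}{s_d-s}+o(1)}.$$

*(b) There is $f\in C^s(\mathcal X)$ with $\operatorname{dist}(f,\mathcal M_R)>0$ for every $R<\infty$.*

*Both statements remain true if arbitrary order statistics are allowed in place of medians.*

For Lipschitz targets, the worst-case error therefore vanishes at a finite radius if $d=1$. It is $R^{-2+o(1)}$ if $d=2$, and $R^{-1+o(1)}$ if $d\ge3$. The lower bounds also apply to the endpoint curves of the confidence and tolerance intervals in [5].

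**Remark 2 (Comparison with Types 1 and 2).** Balls of smooth kernels are known to approximate rough functions very slowly [11]. To see this here, take $f=cN^{-s}\cos(Nx_1)$. Its $k$-th difference at the origin with step $\pi/N$ has modulus $2^kcN^{-s}$. By (K1), the same difference of any $h\in H_R$ is $O(RN^{-k})$. Taking $N$ to be a large multiple of $R^{1/(k-s)}$ gives
$$\sup_{\|f\|_{C^s}\le1}\operatorname{dist}(f,H_R)\ge c_kR^{-s/(k-s)}\qquad\text{for every integer }k>s.$$
Thus averaging attains no polynomial rate on any Hölder class.

## 4 Two Examples for Type 3

Theorem 1 allows arbitrary replicates in $H_R$. The next result shows that bootstrap SGD itself can reach rough functions at a fixed budget, already after one step. We use the logistic regression loss of [5], for which $\ell'(a,y)=\tanh((a-y)/2)$, and allow training inputs in $\mathbb R^d$.

**Proposition 3 (One SGD step).** *Let $f>0$ be Lipschitz on $\mathcal X$. If $d\ge2$, assume also that $\log f(x)+|x|^2/(2\sigma^2)$ is convex. There is a step size $\eta_1=\eta_1(f,\sigma)$ with the following property. For every $\varepsilon>0$ there is a data set on which Type 3 with $T=1$ is uniformly within $\varepsilon$ of $f$, with probability tending to one as $B\to\infty$ through odd values.*

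The convexity condition holds throughout a $C^2$-neighbourhood of any positive constant.

**Example 1 (Jumps).** Let $d=1$ and let $f$ have bounded variation and an interior jump, like the regression function in the numerical example of [5].

Smoothing $f$ at scale $C/R$ and applying Theorem 1 gives a member of $\mathcal M_R$ with $L^1$-error $O(1/R)$. This order is optimal, because members of $\mathcal M_R$ are $O(R)$-Lipschitz.

For averages, note that the $k$-th difference of $f$ with a small step $\tau$ has $L^1$-norm at least $c\tau$. As in Remark 2, their $L^1$-error is at least $c_kR^{-1/(k-1)}$ for every $k\ge2$. This quantifies, at the level of approximation, the advantage suggested in [5].

## 5 Discussion

Replacing the average by the median enlarges the set of attainable limits from a ball of analytic functions to a set containing a Hölder ball. The required smoothness is $\min\{(d+1)/2,2\}$. Theorems 1 and 2 hold for every kernel satisfying (K1) and (K2) with $K(0,\cdot)$ smooth and positive. One example is $(1+\langle x,x'\rangle)^2$.

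These are approximation results. They do not say that SGD finds a good median curve on a given sample. The endpoint $d=2$, $s=3/2$ remains open, and our planar proof gives no rate in $B$ for $s<2$. For even $B$, Theorem 2 covers the upper and lower median, but not their midpoint.

## 6 Proofs

Notation is local to each subsection. The *spectrum* of a function is the support of its Fourier transform, and $O(N^{-\infty})$ means $O(N^{-k})$ for every $k$. We use the standard extension, interpolation and Littlewood–Paley estimates for Hölder spaces, as well as Bernstein's inequality.

### 6.1 Proofs for the Elementary Cases

Medians commute with multiplication by a positive function. Apply (K2) to $u=f/K(0,\cdot)$ and rescale. Theorem 1 then reduces to the following claim.

> **(P)** There are $c_*,C>0$ such that every $u$ with $\|u\|_{C^s}\le c_*$ is a uniform limit on $\mathcal X$ of medians of odd families of polynomials of degree at most two, with coefficients bounded by $C$.

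**Lemma 4.** *Suppose that $u(x)$ lies between $q_i^-(x)$ and $q_i^+(x)$, in either order, for all $x$ and $i=1,\dots,k$. Then the median $g$ of these $2k$ functions and the zero function satisfies $|g-u|\le\min_i|q_i^+-q_i^-|$ pointwise.*

*Proof.* Fix $x$ and $i$. The larger members of all $k$ pairs, together with the smaller member of the $i$-th pair, are $k+1$ values of at least $\min\{q_i^-(x),q_i^+(x)\}$. Hence $g(x)$ is at least this minimum. By symmetry, it is at most the corresponding maximum. ∎

*Proof of Theorem 1 for $d=s=1$ and for $s=2$.* Let $B=2k+1$, the case $B=1$ being trivial. Choose a $Ck^{-1/d}$-net $x_1,\dots,x_k$ of $\mathcal X$. In the two cases, respectively, put
$$q_i^\pm(x)=u(x_i)\pm(x-x_i),\qquad q_i^\pm(x)=u(x_i)+\langle\nabla u(x_i),x-x_i\rangle\pm|x-x_i|^2.$$
For small $c_*$, Lemma 4 applies and gives error $O(k^{-s/d})$. The embeddings between Hölder spaces now settle every case except $d=2$, $3/2<s<2$. ∎

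*Proof of Proposition 3.* The function $v=\log f+|x|^2/(2\sigma^2)$ is a uniform limit of medians of odd families of affine functions with uniformly bounded coefficients. For $d=1$ this was just shown. For convex $v$, take $k$ supporting affine functions and $k-1$ copies of the constant $\max v$. Their median is the maximum of the supporting functions.

For an affine function $q(x)=t+\langle\theta,x\rangle$ we have
$$e^{q(x)}K(0,x)=c\,K(\sigma^2\theta,x),\qquad c=e^{t+\sigma^2|\theta|^2/2}.$$
Hence $f$ is within $\varepsilon$ of the median of an odd number $n$ of functions $c_iK(x_i,\cdot)$. Here $0<c_i<\eta_1$ for some $\eta_1$ independent of $\varepsilon$. Choose $y_i$ with $\eta_1\tanh(y_i/2)=c_i$.

On the data $(x_i,y_i)_{i\le n}$, the replicates are independent uniform draws from these $n$ functions. With probability tending to one, every set of $(n+1)/2$ indices receives more than half of the draws. On this event the two medians agree at every point. ∎

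### 6.2 Proof of Theorem 1 in the Plane

We use the duality between weighted votes and weightings of points that is familiar from boosting [6, 9]. It leads to a nonnegative function on the space of parabolas whose spectrum is concentrated near a cone. We first prove an estimate for such functions.

The boxes $U_I$ below, and the grouping of squares by frequency, come from the wave envelope method of Guth, Wang and Zhang [7]. We do not use their $L^4$ estimate. Instead, nonnegativity lets us apply the Cauchy–Schwarz inequality repeatedly.

Identify $c\in\mathbb R^3$ with the polynomial $c(x)=c_0+c_1x+c_2x^2$, and a frequency $\omega=(\omega_0,\omega_1,\omega_2)$ with the functional $\omega(c)=\omega\cdot c$. Evaluation at $x$ is the frequency $\delta_x=(1,x,x^2)$. Put
$$\Gamma=\{\lambda\delta_x:\lambda\in\mathbb R,\ |x|\le2\}.$$
Let $\mathcal D_j$ be the partition of $[-2,2]$ into $2^j$ equal intervals. For such a dyadic interval $I$ with centre $x_I$, define
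$$b_{I,r}(x)=|I|^{2-r}(x-x_I)^r\quad(r=0,1,2),$$
$$U_I=\Big\{\sum_ry_rb_{I,r}:|y_r|\le1\Big\},\qquad|\omega|_I=\max_r|\omega(b_{I,r})|.$$
Then
$$|\omega|_I\lesssim|\omega|\lesssim|I|^{-2}|\omega|_I,\qquad|\lambda\delta_x|_I=|\lambda|\max\{|I|,|x-x_I|\}^2.\tag{6.1}$$

For $F\ge0$, let $\langle F\rangle_I$ be the supremum of the averages of $F$ over all translates of $U_I$. A family $(w_I)_{I\in\mathcal D_j}$ of real functions on $\mathbb R^3$ is called *$L$-admissible* if:

- **(A1)** the spectrum of $w_I$ lies in $\{|\omega|_I\le L,\ |\omega_0|\ge|I|^{-2}\}$;
- **(A2)** $|w_I|\le1$, and $\langle w_I^2\rangle_J\le|I|/|J|$ for every dyadic $J\supseteq I$.

**Lemma 5.** *For every integer $k\ge0$ there is $C_k$ with the following property. Let $N\ge2$ and $1\le L\le N/C_k$. Let $\mu$ be a nonnegative measure on $\mathbb R^3$ of mass at most one. Assume that*
$$\Big|\int F\,d\mu\Big|\le N^{-2}\|F\|_\infty\tag{6.2}$$
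*for all bounded $F$ with spectrum in $\{|\omega|\le N^2,\ \operatorname{dist}(\omega,\Gamma)\ge L\}$. Then every $L$-admissible family with $4^j\le N$ satisfies*
$$\Big|\int\sum_{I\in\mathcal D_j}w_I\,d\mu\Big|\le C_kL^5N^{2^{-k-1}}\log N.$$

*Proof.* Put $w=\sum_Iw_I$. The bound $|w|\le2^j\le N^{1/2}$ settles the cases $k=0$ and $j=0$. We assume the claim for $k$ and prove it for $k+1$, with $j\ge1$. If $C_{k+1}$ is large, (6.1) shows that all spectra below lie in $\{|\omega|\le N^2\}$.

*Step 1: distant intervals.* The quadratic form
$$Q(\omega)=\omega_0\omega_2-\omega_1^2=\tfrac12(\omega\otimes\omega)\big((x-y)^2\big)$$
vanishes on $\Gamma$. Let $I\ne I'$ belong to $\mathcal D_j$, and put $l=|I|$ and $D=|x_I-x_{I'}|$. Let $\omega,\omega'$ lie in the spectra of $w_I,w_{I'}$.

By (A1), $|\omega((x-x_I)^r)|\le Ll^{r-2}$, and likewise for $\omega'$. Expanding $(x-y)^2$ about the centres gives
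$$Q(\omega+\omega')=D^2\omega_0\omega_0'+O(L^2Dl^{-3}).$$
If $D\ge C_*L^2l$ with $C_*$ large, the modulus is at least $\frac12C_*^2L^4l^{-2}$. In contrast, $\operatorname{dist}(\omega+\omega',\Gamma)<L$ would imply
$$|Q(\omega+\omega')|\lesssim L(|\omega+\omega'|+L)\lesssim L^2l^{-2}.$$
So (6.2) applies to $w_Iw_{I'}$ for all these pairs. Each $I$ has $O(L^2)$ remaining partners, and hence
$$\Big|\int w\,d\mu\Big|^2\le\int w^2\,d\mu\lesssim1+L^2\sum_I\int w_I^2\,d\mu.\tag{6.3}$$

*Step 2: decomposition of the squares.* Fix an even $\phi\in C_c^\infty(-2,2)$ that equals one on $[-1,1]$. Put $l_i=4\cdot2^{-i}$ and $\phi_i(\omega)=\phi(l_i^2\omega_0)$. Let $\Delta_0,\dots,\Delta_j$ be the Fourier multipliers with symbols
$$\phi_1,\quad\phi_2-\phi_1,\quad\dots,\quad\phi_j-\phi_{j-1},\quad1-\phi_j.$$
They sum to the identity. On the spectrum of $\Delta_i(w_I^2)$ we have $|\omega|_I\le2L$ and $|\omega_0|\le8Ll_i^{-2}$. For $i\ge1$ we also have $|\omega_0|\ge l_i^{-2}$.

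Let $J\in\mathcal D_i$ contain $I$. Suppose that a point of this spectrum has the form $\omega=\lambda\delta_x+e$ with $|x|\le2$ and $|e|<L$. Then $|\lambda|\lesssim L|J|^{-2}$, and $|\lambda||x-x_I|^2\lesssim L$ by (6.1). Consequently $|\omega|_J<C'L$ for an absolute constant $C'\ge1$.

Let $E_J$ be the multiplier with symbol $\prod_r\phi\big(\omega(b_{J,r})/(C'L)\big)$. We have just shown that (6.2) applies to $(1-E_J)\Delta_i(w_I^2)$. Both $E_J$ and $\Delta_i$ are convolutions with measures of total variation $O(1)$. There are at most $N$ pairs $(i,I)$, so
$$\sum_I\int w_I^2\,d\mu=\sum_{i=0}^j\sum_{J\in\mathcal D_i}\int w_J'\,d\mu+O(1),\qquad w_J'=E_J\Delta_i\sum_{I\subseteq J}w_I^2.\tag{6.4}$$

*Step 3: the new families.* For every dyadic $J'\supseteq J$, (A2) gives $\langle\sum_{I\subseteq J}w_I^2\rangle_{J'}\le|J|/|J'|$. Since $\langle\cdot\rangle_{J'}$ is sublinear and translation invariant,
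$$\langle|w_J'|\rangle_{J'}\lesssim|J|/|J'|.$$
In the coordinates $y$ of $U_J$, the kernel of $E_J$ is bounded by $CL^3(1+|y|)^{-4}$. Thus $\|E_JF\|_\infty\lesssim L^3\langle|F|\rangle_J$, which yields $\|w_J'\|_\infty\lesssim L^3$.

It follows that, for each $i\ge1$, the family $\big(w_J'/(CL^3)\big)_{J\in\mathcal D_i}$ is $2C'L$-admissible. The term $i=0$ in (6.4) is $O(L^3)$. Condition (6.2) persists when $L$ is increased. The induction hypothesis and (6.3) therefore give
$$\Big|\int w\,d\mu\Big|^2\lesssim C_kL^{10}N^{2^{-k-1}}\log^2N.$$
Taking square roots completes the induction. ∎

From now on fix $3/2<t<s<2$, and let $\Pi=[-1,1]\times[-2,2]$ with coordinates $(x,z)$. Fix a smooth, real, even function $p(\kappa,\lambda)$ such that
$$p=1\text{ on }\{|\kappa|\le4,\ \tfrac14\le|\lambda|\le4\},\qquad\operatorname{supp}p\subset\{|\kappa|\le8,\ \tfrac18\le|\lambda|\le8\}.$$
Let $P_N$ be the multiplier on $\mathbb R^2$ with symbol $p(\cdot/N)$.

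**Lemma 6.** *Let $a$ be a finite signed measure on $\Pi$ with $a(\Pi)=0$. Assume that*
$$A(c):=a\{(x,z):c(x)\le z\}\ge0\qquad\text{for almost every }c\in[-100,100]^3.$$
*Put $m=\int z\,da$ and $\Lambda=\sup\{|\int g\,da|:\|g\|_{C^t(\Pi)}\le1\}$.*

*(i) We have $m\ge0$, and $|\int g\,da|\le C_gm$ for every polynomial $g$.*

*(ii) Let $0<\varepsilon<1$ and $N\ge N_\varepsilon$. If $g$ is real, $|g|\le1$ and $g$ vanishes outside $[-3,3]^2$, then*
$$\Big|\int P_Ng\,da\Big|\le C_\varepsilon N^{3/2+\varepsilon}\Lambda.$$

*The constants do not depend on $a$.*

*Proof.* Let $\chi(c)=\chi_0(c_0)\chi_1(c_1)\chi_2(c_2)$, with smooth, even, nonnegative factors such that:

- $\chi_0=1$ on $[-80,80]$, with support in $[-100,100]$;
- $\chi_1=1$ on $[-70,70]$, with support in $[-71,71]$;
- $\chi_2$ has integral one and support in $[-1,1]$.

Define the nonnegative measure $d\mu=\chi A\,dc$ and the operator
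$$\mathcal RF(x,z)=\int\chi(c)F(c)\,\mathbb I[c(x)\le z]\,dc.$$
By Fubini's theorem, $\int F\,d\mu=\int\mathcal RF\,da$. For $(x,z)\in\Pi$, the upper limit $z-c_1x-c_2x^2$ of the $c_0$-integral always lies in $[-80,80]$. Hence $\mathcal R1$ equals $z\int\chi_1$ plus a constant, and
$$0\le\mu(\mathbb R^3)=m\int\chi_1\lesssim\Lambda.$$

For $n\ge1$, the same observation gives
$$\int\chi_0(c_0)\,nc_0^{n-1}A(c)\,dc_0=\int(z-c_1x-c_2x^2)^n\,da$$
on the support of $\chi_1\chi_2$. The right side is a polynomial in $(c_1,c_2)$ whose norm in $L^1(\chi_1\chi_2)$ is at most $C_nm$. Its coefficients are therefore $O(m)$. The coefficient of $c_1^i$ is a nonzero multiple of $\int x^iz^{n-i}\,da$. This proves (i).

For (ii), we may assume $\Lambda>0$. Put $L=N^{\varepsilon/10}$.

*Step 1: the measure.* Let $F$ be as in (6.2). We can write
$$\mathcal RF(x,z)=\int_{-\infty}^z\iint(\chi F)(y-c_1x-c_2x^2,c_1,c_2)\,dc_1\,dc_2\,dy.\tag{6.5}$$
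As a function of $(c_1,c_2)$, the factor $F$ has only frequencies of modulus $|\omega-\omega_0\delta_x|\ge L$. Its integral against the smooth cutoff is thus $O(N^{-\infty})\|F\|_\infty$.

The derivatives of (6.5) obey the same bound. Indeed, differentiating $F$ does not enlarge its spectrum and costs a factor $O(N^2)$. Hence $|\int F\,d\mu|=O(N^{-\infty})\Lambda\|F\|_\infty$, and $\mu/(C\Lambda)$ satisfies the assumptions of Lemma 5.

*Step 2: an admissible family.* Let $G$ be obtained from $P_Ng$ by the multiplier $i\lambda|\lambda|/(2\pi N^2)$. Then $G$ is real and $|G|\lesssim1$. Choose $j$ maximal with $4^j\le N$, so that $l=4\cdot2^{-j}$ is comparable to $N^{-1/2}$. Fix $\zeta\in C_c^\infty(-2,2)$ equal to one on $[-3/2,3/2]$. For $I\in\mathcal D_j$ put
$$w_I(c)=\frac1l\int_I\zeta(x)\,G(x,c(x))\,dx.$$
Then $|w_I|\lesssim1$. The spectrum of $w_I$ consists of points $\lambda\delta_x$ with $x\in\bar I$ and $N/8\le|\lambda|\le8N$. So (A1) holds for large $N$.

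To check (A2), let $J\supseteq I$ and $x,x'\in I$. The function $c\mapsto G(x,c(x))G(x',c(x'))$ has frequencies $\omega=\lambda\delta_x+\lambda'\delta_{x'}$. Applying $\omega$ to the polynomial $|J|(\cdot-x)\in U_J$ shows that
$$|\omega|_J\gtrsim N|J||x-x'|.$$
In the coordinates $y$ of a translate of $U_J$, majorize the indicator of $[-1,1]^3$ by a fixed nonnegative integrable function with compact spectrum. The integral of our product against this weight vanishes unless $|x-x'|\lesssim1/(N|J|)$. Therefore
$$\langle w_I^2\rangle_J\lesssim\frac1{l^2}\cdot\frac l{N|J|}\lesssim\frac l{|J|}.$$
A constant multiple of $(w_I)$ is thus admissible. For $w=\sum_Iw_I$, Lemma 5 with $2^{-k-1}<\varepsilon/4$ gives
$$\Big|\int w\,d\mu\Big|\lesssim N^\varepsilon\Lambda.\tag{6.6}$$

*Step 3: reconstruction.* We claim that
$$\|N^2l\,\mathcal Rw-P_Ng\|_{C^t(\Pi)}=O(N^{-\infty}).\tag{6.7}$$
The $C^2$-norm of the difference is polynomially bounded in $N$, by (6.5). By interpolation it suffices to bound the supremum norm. The Fourier transform of $P_Ng$ has $L^1$-norm $O(N^2)$. By linearity we may therefore replace $P_Ng$ by a single wave $e^{i(\kappa x+\lambda z)}$ with $(\kappa,\lambda)/N\in\operatorname{supp}p$.

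For $|\tau|\le80$, integration by parts gives
$$\int_{-\infty}^\tau\chi_0(c_0)e^{i\lambda c_0}\,dc_0=\frac{e^{i\lambda\tau}}{i\lambda}+O(N^{-\infty}).$$
Write the integration variable in the definition of $w$ as $x+v$, and substitute $y=c_1+c_2(2x+v)+\kappa/\lambda$. We obtain
$$N^2l\,\mathcal Rw(x,z)=e^{i(\kappa x+\lambda z)}\,\frac{|\lambda|}{2\pi}\iint b(v,y)e^{i\lambda vy}\,dv\,dy+O(N^{-\infty}),$$
where
$$b(v,y)=\zeta(x+v)\int\chi_1\big(y-\kappa/\lambda-c_2(2x+v)\big)\chi_2(c_2)\,dc_2.$$
These amplitudes have uniformly bounded supports and derivatives. Since $|\kappa/\lambda|\le64$, they equal one for $|v|,|y|\le1/2$. By stationary phase, the double integral is $2\pi/|\lambda|+O(N^{-\infty})$. This proves (6.7), which together with (6.6) gives (ii). ∎

Let $\mathcal P$ consist of the four families of polynomials
$$\pm x_2-c(x_1),\qquad\pm x_1-c(x_2),\qquad c\in[-100,100]^3,$$
each equipped with Lebesgue measure in $c$. By extension, we may assume that $u$ is defined on $\mathbb R^2$ with $\|u\|_{C^s(\mathbb R^2)}\le c_*$. We take $c_*$ small enough that $|u|,|\nabla u|\le1/4$.

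**Lemma 7.** *Let $c_*$ be sufficiently small. If a finite signed measure $a$ on $\mathcal X$ satisfies $a(\mathcal X)=0$ and $a\{q\ge u\}\ge0$ for almost every $q\in\mathcal P$, then $a=0$.*

*Proof.* Put $\Lambda=\sup\{|\int g\,da|:\|g\|_{C^t(\mathcal X)}\le1\}$, which is finite. The map $\Psi(x)=(x_1,x_2-u(x))$ is a diffeomorphism of $\mathbb R^2$. The derivatives of $\Psi$ and $\Psi^{-1}$ are bounded in $C^{s-1}$, uniformly in $u$. The image of $a$ under $\Psi$ satisfies the assumptions of Lemma 6, and its dual $C^t$-norm is $O(\Lambda)$.

Lemma 6(i) also applies with $-x_2$ in place of $x_2$, so $\int(-x_2-u)\,da\ge0$. Hence
$$m:=\int(x_2-u)\,da\le-2\int u\,da\lesssim c_*\Lambda.$$

*Low frequencies.* If $\|g\|_{C^s(\mathbb R^2)}\le1$, then $g\circ\Psi^{-1}$ lies in a fixed ball of $C^s(\Pi)$. For every $\varepsilon>0$, this ball is covered by finitely many $\varepsilon$-balls of $C^t(\Pi)$ centred at polynomials. Lemma 6(i) gives
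$$\Big|\int g\,da\Big|\le(C_\varepsilon c_*+C\varepsilon)\,\Lambda\,\|g\|_{C^s}.\tag{6.8}$$

*High frequencies.* Let $|g|\le1$, with spectrum in $\{|\kappa|\le2N,\ N/2\le|\lambda|\le2N\}$. Put $\tilde g=g\circ\Psi^{-1}$. For $y\in\Pi$, let $T_y$ be the first-order Taylor polynomial of $\Psi^{-1}$ at $y$.

Since $|\nabla u|\le1/4$, the symbol of $P_N$ equals one near the spectrum of $g\circ T_y$. Thus $P_N(g\circ T_y)=g\circ T_y$. Moreover,
$$|\tilde g(y')-g(T_yy')|\lesssim N|y'-y|^s.$$
Integrating against the rapidly decaying kernel of $P_N$ shows that
$$r:=\tilde g-P_N\big(\tilde g\,\mathbb I_{[-3,3]^2}\big)$$
is $O(N^{1-s})$ on $\Pi$. Also $\|r\|_{C^s(\Pi)}\lesssim N^s$, so interpolation gives $\|r\|_{C^t(\Pi)}\lesssim N^{t-(s-1)(1-t/s)}$.

Since $t>3/2$, Lemma 6(ii) now provides $\eta>0$ such that
$$\Big|\int g\,da\Big|\lesssim N^{t-\eta}\Lambda\tag{6.9}$$
for all large $N$. The other two families in $\mathcal P$ give the same estimate with the coordinates exchanged.

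*Conclusion.* Let $\|g\|_{C^t(\mathcal X)}\le1$, and extend $g$ to $\mathbb R^2$. A Littlewood–Paley decomposition with product cutoffs gives
$$g=g_0+\sum_{N>N_0\text{ dyadic}}(g_N+g_N').$$
Here $\|g_0\|_{C^s}\lesssim N_0^s$. The functions $g_N,g_N'$ are $O(N^{-t})$, and their spectra are of the two kinds just considered. By (6.8) and (6.9),
$$\Lambda\le CN_0^s(C_\varepsilon c_*+C\varepsilon)\Lambda+CN_0^{-\eta}\Lambda.$$
Choose $N_0$, then $\varepsilon$, and then $c_*$, so that the right side is at most $\Lambda/2$. Then $\Lambda=0$, and hence $a=0$. ∎

*Proof of (P) for $d=2$.* Consider the convex cone of continuous functions
$$x\mapsto b+\int_{\mathcal P}\big(\mathbb I[q(x)\ge u(x)]-\tfrac12\big)\,w(q)\,dq,$$
where $b\in\mathbb R$ and $w\ge0$ is bounded and measurable. A signed measure that is nonnegative on this cone satisfies the assumptions of Lemma 7, so it vanishes. By the Hahn–Banach theorem, the cone is dense in $C(\mathcal X)$.

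Let $0<\varepsilon<1/4$. Choose $(b,w)$ so that the corresponding function is within $\varepsilon$ of the negative of the function given by $(0,1)$. Let $\pi$ be the measure $(1+w)\,dq$ plus an atom of mass $2|b|$ at the constant polynomial $\operatorname{sign}b$. Then
$$\Phi(x,y)=\int\big(\mathbb I[q(x)\ge y]-\tfrac12\big)\,d\pi(q)$$
satisfies $|\Phi(x,u(x))|\le\varepsilon$ on $\mathcal X$. Since $\pi$ dominates $dq$, the function $\Phi(x,\cdot)$ decreases at rate at least one on $(-1,1)$. Therefore
$$\Phi(x,u(x)-2\varepsilon)\ge\varepsilon,\qquad\Phi(x,u(x)+2\varepsilon)\le-\varepsilon.$$

The sets $\{q:q(x)\ge y\}$ are half-spaces in a finite-dimensional coefficient space. Their empirical probabilities converge uniformly [13]. Draw a large odd number of independent polynomials from the normalization of $\pi$. With positive probability, their median is within $2\varepsilon$ of $u$ on all of $\mathcal X$. This proves (P) and completes the proof of Theorem 1. ∎

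### 6.3 Proof of Theorem 2

We construct a function that oscillates along many thin tubes, with an independent random phase on each tube. This use of randomness is related to jittered sampling in discrepancy theory [2]. Here the error must be small relative to the volume of a thin band around a level set, however small that volume is.

Let $d\ge2$ and $\nu=\min\{d,3\}-1$, so that $2s_d=2+\nu$. Write $\mathbb T=\mathbb R/2\pi\mathbb Z$, and use coordinates $(\varphi,r)$ on $\mathbb T\times[0,1]^\nu$. For an integer $N$ and $j\in\{0,\dots,N-1\}^\nu$, put
$$Q_j=\frac{j+[0,1/2]^\nu}N,\qquad\Omega_j=\mathbb T\times Q_j,\qquad Q=\bigcup_jQ_j,\qquad\Omega=\bigcup_j\Omega_j.$$
We will use the elementary bound
$$|\{r'\in Q:|r'-r|<\rho\}|\gtrsim\rho^\nu\qquad(r\in Q,\ 0<\rho\le1).\tag{6.10}$$
Let the phases $\vartheta_j$ be independent and uniform on $\mathbb T$. All volumes below are taken within $\Omega$.

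**Lemma 8.** *Let $h$ be smooth on $\mathbb T\times[0,1]^\nu$, with $|\nabla h|\le1$ and $\|\nabla^2h\|_{\rm op}\le1$. Let $J$ be a closed interval of length $\delta$, and let $\Theta$ be smooth with $|\Theta'|\le(2/\delta)\mathbb I_J$. Let $a:\mathbb T\to[-2,2]$ have mean zero. Put*
$$V=\operatorname{vol}\{h\in J\},\qquad Y_j=\int_{\Omega_j}a(N\varphi+\vartheta_j)\,\Theta(h).$$
*Then*
$$\Pr\Big\{\Big|\sum_jY_j\Big|>V/4\Big\}\le2\exp(-c\,\delta^2N^{2s_d}).$$

*Proof.* Let $\rho=h_\varphi^2/|\nabla h|\le1$. This and similar quotients are set to zero where $\nabla h=0$. Define
$$v_k(r)=\int_{\mathbb T}\rho(\varphi,r)^k\,\mathbb I_J(h(\varphi,r))\,d\varphi,\qquad k=0,1,2,$$
so that $V=\int_Qv_0$.

*Step 1: one tube.* Choose a periodic $P$ with $P''=a$ and $|P|+|P'|\lesssim1$. Two integrations by parts give
$$Y_j=N^{-2}\int_{\Omega_j}P(N\varphi+\vartheta_j)\big(\Theta'(h)h_{\varphi\varphi}+\Theta''(h)h_\varphi^2\big).$$
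Consider the field $Z=h_\varphi^2\nabla h/|\nabla h|^2$. As a function of $\nabla h$, it is homogeneous of degree one and smooth away from zero. Hence $Z$ is Lipschitz and $|\operatorname{div}Z|\lesssim1$. Also $|Z|=\rho$ and $\Theta''(h)h_\varphi^2=Z\cdot\nabla(\Theta'(h))$. The divergence theorem yields
$$|Y_j|\lesssim\frac1{N^2\delta}\Big(\int_{Q_j}(v_0+Nv_1)+\int_{\partial Q_j}v_1\Big).$$

To bound the boundary term, consider for $i\le\nu$ the field
$$Z_i=\frac{h_\varphi^2e_{r_i}-h_{r_i}h_\varphi e_\varphi}{|\nabla h|}.$$
It is Lipschitz for the same reason, and $Z_i\cdot\nabla h=0$. Let $l_i$ be the affine function of $r_i$, of slope $4N$, that equals $\pm1$ on the two faces of $Q_j$ orthogonal to $e_{r_i}$. For smooth $\zeta\ge0$,
$$\operatorname{div}\big(l_i\,\zeta(h)Z_i\big)=\zeta(h)\,(4N\rho+l_i\operatorname{div}Z_i).$$
The outward flux of this field is the integral of $\rho\,\zeta(h)$ over the two corresponding faces of $\Omega_j$. Letting $\zeta\downarrow\mathbb I_J$ and summing over $i$ gives $\int_{\partial Q_j}v_1\lesssim\int_{Q_j}(v_0+Nv_1)$. Thus
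$$|Y_j|\le b_j:=\frac C{N^2\delta}\int_{Q_j}(v_0+Nv_1).\tag{6.11}$$

*Step 2: comparison of nearby circles.* We claim that, for $r,r'\in Q$,
$$\big|\{\varphi:h(\varphi,r)\in J,\ \rho(\varphi,r)>16|r-r'|\}\big|\le2v_0(r').\tag{6.12}$$
Suppose $\rho(\varphi,r)>16|r-r'|$, and put $\gamma=|h_\varphi(\varphi,r)|\ge\rho(\varphi,r)$. Taylor's formula gives $|h(\varphi,r')-h(\varphi,r)|\le\gamma^2/8$. For $|\varphi'-\varphi|\le\gamma/4$ we have
$$|h_\varphi(\varphi',r')-h_\varphi(\varphi,r)|<\gamma/2.$$
So there is a unique $\tau(\varphi)$ at distance less than $\gamma/4$ from $\varphi$ with $h(\tau(\varphi),r')=h(\varphi,r)$. By the implicit function theorem, $\tau$ is smooth and $\tau'\ge1/2$.

The map $\tau$ is injective. Indeed, suppose $\tau(\varphi_1)=\tau(\varphi_2)$ with $\gamma_1\ge\gamma_2$. Then $h(\varphi_1,r)=h(\varphi_2,r)$ and $|\varphi_1-\varphi_2|<\gamma_1/2$. But $h(\cdot,r)$ is strictly monotone within this distance of $\varphi_1$, so $\varphi_1=\varphi_2$. A change of variables now proves (6.12).

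Integrate (6.12) over $r'\in Q$ and use (6.10). This gives $v_2(r)\le v_\nu(r)\lesssim V$ for every $r\in Q$.

*Step 3: concentration.* By the Cauchy–Schwarz inequality, $v_1^2\le v_0v_2\lesssim v_0V$. Hence
$$\sum_j\Big(\int_{Q_j}v_1\Big)^2\le N^{-\nu}\int_Qv_1^2\lesssim N^{-\nu}V^2.$$
Also $\sum_j(\int_{Q_j}v_0)^2\le V^2$. Since $\nu\le2$, (6.11) gives $\sum_jb_j^2\lesssim\delta^{-2}N^{-2-\nu}V^2$. If $V=0$, all $Y_j$ vanish. Otherwise Hoeffding's inequality applies, because the $Y_j$ are independent with mean zero. ∎

**Lemma 9.** *Let $d\ge1$ and $0<t<s_d$. Let $\mathcal F$ be bounded in $C^k(\mathcal X)$ for every $k$. For all large $N$ there is a smooth function $\psi_N$, with $\|\psi_N\|_{C^s}\lesssim N^s$ for $0<s\le2$, such that*
$$\|A\psi_N-g\|_\infty\ge A/4$$
*for every $A\ge N^{-t}$ and every order statistic $g$ of finitely many members of $\mathcal F$.*

*Proof.* If $d=1$, take $\psi_N(x)=\cos(Nx)$. The order statistics are uniformly Lipschitz, so the distance is at least $A-C/N\ge A/4$.

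Let $d\ge2$. Embed $\mathbb T\times[0,1]^\nu$ in $\mathcal X$ by
$$(\varphi,r)\mapsto\tfrac14\big((1+r_1)\cos\varphi,\ (1+r_1)\sin\varphi,\ r_2,\ 0,\dots,0\big),$$
keeping only the first two entries if $d=2$. Let $\chi$ be smooth, equal to one on $[0,1/2]^\nu$, and supported in $(-1/4,3/4)^\nu$. In these cylindrical coordinates put
$$\psi_N=\sum_j\chi(Nr-j)\cos(N\varphi+\vartheta_j),$$
independently of $x_4,\dots,x_d$. The Hölder bounds hold for all phases.

Let $p=3\,\mathbb I[\cos\ge1/2]$, which has mean one on $\mathbb T$. Let $\alpha$ and $\beta$ be the measures on $\Omega$ with densities $p(N\varphi+\vartheta_j)$ and $p(N\varphi+\vartheta_j+\pi)$ on $\Omega_j$. They give the same mass to each tube. Moreover, $\psi_N\ge1/2$ on the support of $\alpha$, and $\psi_N\le-1/2$ on the support of $\beta$.

Fix $t<t'<s_d$ and put $\delta=N^{-t'}$. We will choose the phases so that, for some $\Delta=O(\delta\log N)$,
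$$\alpha\{h\ge\Delta\}\le\beta\{h>-\Delta\}\qquad\text{for all }h\in\mathcal F.\tag{6.13}$$
Rescaling $\mathcal F$ changes $\Delta$ only by a constant factor. We may therefore assume that its members satisfy the derivative bounds of Lemma 8.

First fix $h$. If $h$ has no zero in $\Omega$, it has constant sign on each tube, and the inequality is immediate. Otherwise put $U_k=\operatorname{vol}\{|h|\le k\delta\}$. By (6.10), $U_1\gtrsim\delta^{\nu+1}$, while $U_k\le2\pi$ for all $k$. So there is $1\le k\lesssim\log N$, independent of the phases, with $U_{k+1}\le2U_k$.

Let $\Theta_+$ and $\Theta_-$ increase smoothly from zero to one on $[k\delta,(k+1)\delta]$ and $[-(k+1)\delta,-k\delta]$, respectively, with slopes at most $2/\delta$. Apply Lemma 8 to $a=p-1$ and to its shift by $\pi$. With probability at least $1-4\exp(-cN^{2(s_d-t')})$,
$$\alpha\{h\ge(k+1)\delta\}\le\int\Theta_+(h)\,d\alpha\le\operatorname{vol}\{h>k\delta\}+\tfrac14U_{k+1},$$
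$$\beta\{h>-(k+1)\delta\}\ge\int\Theta_-(h)\,d\beta\ge\operatorname{vol}\{h\ge-k\delta\}-\tfrac14U_{k+1}.$$
The two volumes differ by $U_k\ge U_{k+1}/2$. This gives (6.13) for the fixed $h$.

For every integer $n\ge1$, the class $\mathcal F$ has a $\delta$-net in the supremum norm of cardinality at most $\exp(C_n\delta^{-d/n})$ [10]. Choose $n$ with $t'd/n<2(s_d-t')$. For large $N$, a union bound gives phases that work for the whole net. Increasing $\Delta$ by $\delta$ proves (6.13).

For large $N$ we have $\Delta\le N^{-t}/4\le A/4$. Suppose that the pointwise $k$-th largest value $g$ of $h_1,\dots,h_B\in\mathcal F$ satisfies $\|A\psi_N-g\|_\infty<A/4$. At each point of the support of $\alpha$, at least $k$ of the $h_b$ are at least $\Delta$. At each point of the support of $\beta$, at most $k-1$ of them exceed $-\Delta$. Summing (6.13) over $b$ gives
$$k\,\alpha(\Omega)\le(k-1)\,\beta(\Omega).$$
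This contradicts $\alpha(\Omega)=\beta(\Omega)>0$. ∎

*Proof of Theorem 2.* (a) Let $\|f\|_{C^s}\le1$ and $t>s_d$. Smoothing at scale $1/N$ gives $f_N$ with $\|f-f_N\|_\infty\lesssim N^{-s}$ and $\|f_N\|_{C^t}\lesssim N^{t-s}$. Take $N$ to be a small multiple of $R^{1/(t-s)}$ and apply Theorem 1 to $f_N$. This gives
$$\mathcal E_s(R)\lesssim R^{-s/(t-s)}\qquad(t>s_d).$$

Next let $s<t<s_d$, and apply Lemma 9 to $\mathcal F=H_1$. For small $c$, the function $f=cN^{-s}\psi_N$ lies in the unit ball of $C^s$. If $N=\lceil(R/c)^{1/(t-s)}\rceil$, then $f/R=A\psi_N$ with $A\ge N^{-t}$. Hence
$$\mathcal E_s(R)\ge\tfrac c4N^{-s}\gtrsim R^{-s/(t-s)}\qquad(s<t<s_d).$$
Letting $t\to s_d$ in both bounds proves (a).

(b) Let $W$ be the closure of the smooth functions in $C^s(\mathcal X)$. The set $W_R=\{f\in W:\operatorname{dist}(f,\mathcal M_R)=0\}$ is closed in $W$. Suppose it contained a neighbourhood of a smooth function $f_0$. Apply Lemma 9 to $\mathcal F=H_R-f_0$ with $s<t<s_d$. The functions $f_0+N^{-t}\psi_N$ converge to $f_0$ in $C^s$ and lie outside $W_R$, which is a contradiction.

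So each $W_R$ is nowhere dense. By Baire's theorem, $\bigcup_{R\in\mathbb N}W_R\ne W$, which proves (b). Since Lemma 9 covers all order statistics, both arguments also prove the last assertion of the theorem. ∎
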